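# Misplaced decimal points and the coverage of the bag of little fast and robust bootstraps

Claude

*Autonomous unpublished manuscript*

**Abstract**—The bag of little fast and robust bootstraps (BLFRB) computes confidence intervals for MM-regression from small disjoint subsamples, called bags. Its robustness was illustrated by multiplying data points by a large number, as happens when a decimal point is misplaced. We ask whether its intervals still cover the true parameter under this contamination. Let a random fraction $\varepsilon$ of the points of a Gaussian linear model be multiplied by $\alpha$, and let $b$ be the bag size. We prove a threshold at $\varepsilon\alpha^3\approx b$, sharp up to logarithmic factors. Below it the coverage tends to the nominal level. Above it the coverage tends to zero, although the estimates remain symmetric about the true parameter. The least squares bag of little bootstraps has the correct asymptotic coverage for every $\alpha$. Normalizing the rows restores the validity of BLFRB.

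## I. Introduction

Large data sets are often merged from many sources, and some of their records arrive in the wrong unit. Inference from such data should be cheap to compute and should tolerate these errors.

The bag of little bootstraps (BLB) [1] lowers the cost of resampling by working inside small subsamples. The fast and robust bootstrap (FRB) [2], [3] replaces each refit by one reweighting step and a linear correction. Basiri, Ollila and Koivunen [4] combined the two into BLFRB and applied it to the MM-estimator [5]. To demonstrate robustness, they multiplied 40% of the points of one bag by 1000, and reported that the averaged standard error remained accurate. Errors present before the data are split, however, reach every bag. Do the intervals then cover the true parameter?

The existing theory does not answer this question. The consistency statements in [1]–[4] concern a fixed distribution. The breakdown statements in [2], [4], which follow Singh [6], ask whether a quantile can be driven to infinity, so they do not detect an interval that is too short. High-breakdown estimators are known to lose efficiency at leverage points [7], [8], but an inefficient estimator can still have a valid interval. Among recent works, Klooster and Nielsen [9] study consistency under contamination for location and scale. Ke and Avella Medina [10] bound the worst-case increase and decrease of standard errors of convex location M-estimators. The effect studied here comes from leverage and nonconvexity together.

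In this paper we show that the answer is governed by
$$\kappa=\varepsilon\alpha^3/b .$$
The BLFRB interval is asymptotically valid when $\kappa$ is small, and its coverage tends to zero when $\kappa$ is large. The least squares (LS) version of BLB is valid in both cases, which reverses the comparison in [4]. The contamination is random and causes no bias.

The main difficulty is that the interval is an average over many bags, so a few bags with a nearly singular correction could determine its length. We therefore bound the *expected* inverse Hessian at the global minimum of the MM objective. The idea is that jumps of a global minimizer enter Stein's identity with a known sign. Hansen and Sokol [11] established this for nonlinear least squares; see also [12]. We adapt it to a bounded loss with estimated scale.

Section II recalls BLB and FRB, and Section III sets up the model. The theorems are stated in Section IV and evaluated for the settings of [4] in Section V. Section VI concludes, and the Appendix contains the proofs.

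## II. Related Bootstrap Methods

### A. Bag of Little Bootstraps

Fix $\gamma\in(0,1)$. The $n$ observations are split at random into $s=\lfloor n/b\rfloor$ disjoint bags of size $b=\lfloor n^\gamma\rfloor$. A resample gives the points of a bag the weights $(n_1^*,\dots,n_b^*)\sim\mathrm{Multinomial}(n,b^{-1}\mathbf 1_b)$. We write
$$\xi_i=bn_i^*/n-1 .$$
The estimator is recomputed on $r$ resamples per bag, where $(\log b)^2\le r\le n$.

Fix a coordinate $l$ and a level $1-\delta\in(0,1)$. In each bag take the empirical $\delta/2$ and $1-\delta/2$ quantiles of the $l$th coordinate of the replicates. Averaging each endpoint over the bags gives the interval $I_n$.

### B. Fast and Robust Bootstrap

Suppose that an estimate solves $\hat\eta=\mathcal Q(\hat\eta)$, and let $\mathcal Q^*$ be the same map computed from a resample. The FRB replicate is
$$\hat\eta^{R*}=\hat\eta+[I-\nabla\mathcal Q(\hat\eta)]^{-1}\{\mathcal Q^*(\hat\eta)-\hat\eta\}.\tag{1}$$
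BLFRB forms $I_n$ from these replicates, computed within each bag.

## III. BLFRB with Misplaced Decimal Points

### A. The contamination model

Let $g_i\sim\mathcal N_p(0,I)$, $e_i\sim\mathcal N(0,1)$ and $a_i$ be independent. The multiplier $a_i$ equals $\alpha$ with probability $\varepsilon$ and equals 1 otherwise. We observe the i.i.d. points
$$(y_i,z_i)=a_i\,(g_i^\top\theta+\sigma_0e_i,\;g_i),\qquad i=1,\dots,n.\tag{2}$$
This is the simulation model of [4], with whole data points multiplied at random.

The dimension $p$ is fixed, while $\varepsilon$ and $\alpha$ may depend on $n$. We assume throughout that
$$\alpha\ge1,\qquad b^{-\beta}\le\varepsilon\le\varepsilon_0,\qquad\text{for fixed }\beta,\varepsilon_0\in(0,\tfrac12).\tag{3}$$
No upper bound is placed on $\alpha$.

### B. BLFRB for the MM-estimator

We use the bisquare losses $\rho_k(u)=1-(1-u^2/c_k^2)_+^3$, $k=0,1$, with $0<c_0\le c_1$. The usual values are $c_0=1.547$ and $c_1=4.685$. Put $\psi=\rho_1'$ and $w(u)=\psi(u)/u$. For one bag define
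$$G_k(t,\sigma)=\sum_{i=1}^b\rho_k\big((y_i-z_i^\top t)/\sigma\big).$$
Let $\hat s(t)$ solve $G_0(t,\hat s(t))=b/2$. The S-estimate $\tilde\theta$ minimizes $\hat s$, the scale estimate is $\hat\sigma=\hat s(\tilde\theta)$, and the MM-estimate $\hat\theta$ minimizes $G_1(\cdot,\hat\sigma)$.

All minima are global. Ties and degenerate samples are handled by any regression, scale and orthogonally equivariant rule, possibly randomized. For example, take the minimizer furthest along an independent uniform direction, and use LS when this is undefined.

Let $u_i=(y_i-z_i^\top\hat\theta)/\hat\sigma$ and $\tilde u_i=(y_i-z_i^\top\tilde\theta)/\hat\sigma$. Define
$$H=\sum\psi'(u_i)z_iz_i^\top,\quad A=\sum w(u_i)z_iz_i^\top,\quad A^*=\sum(1+\xi_i)w(u_i)z_iz_i^\top,$$
$$d=\sum u_i\psi'(u_i)z_i,\qquad D=\sum\tilde u_i\rho_0'(\tilde u_i).$$
For the reweighting equations of [2], [4], formula (1) becomes
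$$\hat\theta^{R*}-\hat\theta=\hat\sigma H^{-1}\Big\{A(A^*)^{-1}\sum\xi_i\psi(u_i)z_i-\frac dD\sum\xi_i\rho_0(\tilde u_i)\Big\}.\tag{4}$$

## IV. Statistical Properties

We call $I_n$ *valid at scale* $\tau=\tau_n$ if
$$\Pr(\theta_l\in I_n)\to1-\delta\quad\text{and}\quad\frac{\sqrt n\,|I_n|}{\sigma_0\tau}\to2\Phi^{-1}(1-\delta/2)\ \text{in probability},$$
where $\Phi$ is the standard normal distribution function. The exponents $C_0$ and $C_*$ below depend only on $p,\gamma,\beta,\varepsilon_0,c_0,c_1$.

### A. Statistical convergence

**Theorem IV.1.** *For every sequence satisfying (3), the BLB interval based on LS is valid at the scale given by $\tau^2=Ea_1^4/(Ea_1^2)^2\le1/\varepsilon$.*

**Theorem IV.2.** *There is $C_0$ such that, if $\kappa\le(\log b)^{-C_0}$, the BLFRB interval is valid at a scale satisfying $\tau^2\asymp1+\varepsilon\alpha$.*

For fixed $\varepsilon$ and growing $\alpha$, the robust interval is thus longer than the LS interval by a factor of order $\sqrt\alpha$, even in the range where it is valid.

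### B. Statistical robustness

Let $\hat\theta^{(k)}$ be the MM-estimate in bag $k$, and let $\hat\theta^{R*(kj)}$ be its $j$th replicate. Put
$$\bar\theta=\frac1s\sum_k\hat\theta^{(k)},\qquad W=\frac1s\sum_k\max_{j\le r}\|\hat\theta^{R*(kj)}-\hat\theta^{(k)}\|.$$
Then $I_n\subset[\bar\theta_l-W,\bar\theta_l+W]$. The following is our main result.

**Theorem IV.3.** *There are $C_*$ and $C_0$ with the following properties.*

*(a) If $\kappa\ge1$, then with probability tending to one all replicates are defined and*
$$W\le\frac{\sigma_0(\log b)^{C_*}}{\sqrt s}\Big(\frac1\alpha+\frac1{\varepsilon b}+\frac1{\sqrt{b\kappa}}\Big).\tag{5}$$

*(b) If $\kappa\ge(\log b)^{C_0}$, then $W/|\bar\theta_l-\theta_l|\to0$ in probability. In particular,*
$$\Pr(\theta_l\in I_n)\to0 .$$

Part (b) also applies to the normal interval built from $\bar\theta$ and the averaged bootstrap standard deviations. It implies that the test based on $I_n$ rejects a true null hypothesis with probability tending to one.

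For fixed $\varepsilon$ and $\alpha=n^x$, the limiting coverage is $1-\delta$ when $\gamma>3x$ and zero when $\gamma<3x$. If $\alpha\ge n^{1/3}$, no choice of $\gamma<1$ works.

The cube has an informal explanation. At a given $t$, about $N=\varepsilon b/\alpha$ multiplied points receive positive weight. Each contributes a term of order $\alpha^2$ to the Hessian. These terms nearly cancel in mean, because $\int\psi'=0$, and leave a fluctuation of order $\alpha^2\sqrt N=b\sqrt\kappa$. When this exceeds the clean curvature $b$, the objective has many narrow wells. The replicates measure movement within one well, while the sampling error comes from the choice of well.

A simple remedy is to replace each point by $\sqrt p\,(y_i,z_i)/\|z_i\|$ before running BLFRB. Rescaling rows by a function of leverage is the Hill–Ryan form of generalized M-estimation [13, Sec. 6.3]. This particular choice removes the multipliers exactly.

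**Theorem IV.4.** *After row normalization, the law of the BLFRB interval does not depend on $\varepsilon$ or $\alpha$. The interval is valid, and $\tau^2$ is the asymptotic variance factor of the MM-estimator at Student $t_p$ errors.*

As $p\to\infty$ this factor tends to its Gaussian value, which is about $1/0.95$ for the usual tuning.

## V. Numerical Examples

Table I lists the multiplier at which $\kappa=1$. Its first two rows use the sample and bag sizes of [4]. The entries evaluate the asymptotic threshold and indicate orders of magnitude only. They are not simulation results.

**Table I.** The critical multiplier $(b/\varepsilon)^{1/3}$ for $\gamma=0.7$.

| $n$ | $b$ | $\varepsilon=0.4$ | $\varepsilon=0.1$ | $\varepsilon=0.05$ |
|---|---|---|---|---|
| 50000 | 1946 | 17 | 27 | 34 |
| 515345 | 9964 | 29 | 46 | 58 |
| $10^9$ | $2.0\times10^6$ | 171 | 271 | 342 |

The contaminated bag of [4] has $\varepsilon=0.4$, $\alpha=1000$ and $b=1946$, so $\kappa\approx2\times10^5$. It was one of 25 bags. Even a standard error of zero in that bag would lower the average by only about 4%. Bringing $\kappa$ down to one would require $b=4\times10^8$.

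## VI. Conclusion

Under random multiplication of data points, BLFRB needs bags larger than $\varepsilon\alpha^3$, up to logarithmic factors. With smaller bags its coverage tends to zero, while LS intervals and row-normalized BLFRB intervals remain valid.

We have not determined the coverage inside the logarithmic window around $\kappa=1$. The results concern the Gaussian model (2), fixed $p$, and the globally defined MM-estimator. An iterative solver may stop in a different well, and Theorem IV.3 does not cover its output.

## Appendix

### A. Conventions and preliminary lemmas

By equivariance we take $\theta=0$ and $\sigma_0=1$. Write
$$L=\log b,\quad N=\varepsilon b/\alpha,\quad\omega_i=(e_i,g_i),\quad u_i(t,\sigma)=a_i(e_i-g_i^\top t)/\sigma .$$
In a bag, $O$ is the set of multiplied points, called outliers, and $m=|O|$. The other points are called clean. The bags are independent. The law of $\hat\theta$ is orthogonally invariant, because that of the $g_i$ is.

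The letters $c,C$ denote positive constants, and $x\lesssim y$ means $x\le L^Cy$. These constants may change from line to line, but do not depend on $n,\varepsilon,\alpha$ or $C_0$. We always take $n$ large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(b^{-k})$ for every $k$. Such events may be intersected over all bags and replicates.

With $q=(1-u^2/c_1^2)_+$ we have $w=6q^2/c_1^2$ and $\psi'=6q(5q-4)/c_1^2$. Hence
$$|\psi|+\psi^2+(u\psi')^2\le Cw,\qquad w\le C\{\psi'^2+(\psi+u\psi')^2\},\tag{6}$$
$$\rho_1(u+x)-\rho_1(u)\le Cw(u)|x|.\tag{7}$$
The second part of (6) holds because $(5q-4)^2+u^2q^2$ has no zero on $[-c_1,c_1]$. Inequality (7) follows from the convexity of $q\mapsto q^3$ and the Lipschitz continuity of $q$.

**Lemma 1.** *Let $\mathcal F$ be a VC-subgraph class of bounded index, with $|f(\omega)|\le U(1+\|\omega\|)^4$ and $Ef^2\le S^2$. For $m'\le b$ independent standard normal vectors,*
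$$\sup_{f\in\mathcal F}\Big|\sum_{i\le m'}\{f(\omega_i)-Ef\}\Big|\lesssim\sqrt{m'}\,S+U,$$
*both w.o.p. and in expectation.*

*Proof.* Let $Z$ be the supremum. For such a class bounded by $U_0$, [14, Prop. 2.1] gives $EZ\le C(S\sqrt{m'L}+U_0L)$. Talagrand's inequality [15] gives
$$\Pr\{Z>2EZ+C(S\sqrt{m'x}+U_0x)\}\le e^{-x}.$$
Apply these to $f\,1\{\|\omega\|\le L\}$ with $x=L^2$. The discarded terms vanish w.o.p., and their envelopes have total expectation at most $CUbe^{-cL^2}$. ∎

Every class used below is semialgebraic of bounded complexity, and so has bounded VC index.

Fix a compact interval $\Sigma\subset(0,\infty)$. Given $g_i$, an outlier satisfies $|u_i(t,\sigma)|\le c_1$ with probability at most $C/\alpha$ for $\sigma\in\Sigma$. Let $h$ be piecewise polynomial and vanish outside $[-c_1,c_1]$, and let $k\in\{0,1,2\}$. Lemma 1 shows that w.o.p., uniformly in $t$ and $\sigma\in\Sigma$, the sum $\sum h(u_i(t,\sigma))z_i^{\otimes k}$ deviates from its mean given $O$ by
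$$\lesssim\sqrt b\ \text{ over the clean points},\qquad\lesssim\alpha^k\sqrt{1+N}\ \text{ over the outliers}.\tag{8}$$
Since $|m-\varepsilon b|\lesssim\sqrt{\varepsilon b}$ w.o.p., the sum of these two bounds also controls the deviation from the unconditional mean. Taking $h$ to be an indicator gives
$$\#\{i\in O:|u_i(t,\sigma)|\le c_1\}\lesssim1+N.\tag{9}$$

Put $\mu_k(x)=E\rho_k(xe_1)$ for $x>0$. This function increases from 0 to 1 and has a positive derivative. Differentiating the normal density shows that $x\mu_k'(x)$ is bounded.

**Lemma 2.** *There are a constant $R$, a compact interval $\Sigma\subset(0,\infty)$, and an event $\mathcal E$ that holds w.o.p. and depends only on $O$ and the clean points, with the following properties. On $\mathcal E$ we have $\varepsilon b/2\le m\le2\varepsilon b$ and $\sum_{i\notin O}g_ig_i^\top\preceq2bI$. Moreover, for all values of the outliers:*

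1. *$\hat s(t)\asymp(1+\|t\|^2)^{1/2}$, and $\hat s$ is a $C^2$ function of $t$ and the outliers;*
2. *$-\sigma\partial_\sigma G_0(t,\sigma)\ge cb$ at $\sigma=\hat s(t)$, and in particular $D\ge cb$;*
3. *$\hat\sigma\in\Sigma$, $\|\tilde\theta\|<R$ and $\|\hat\theta\|<R$.*

*Proof.* The first two bounds hold w.o.p., as does $m\le(\frac12-c)b$. Put $x=(1+\|t\|^2)^{1/2}/\sigma$. By Lemma 1, w.o.p. the clean averages of $\rho_k(u)$ and $u\rho_0'(u)$ are within $o(1)$ of $\mu_k(x)$ and $x\mu_0'(x)$, for all $t$ and $\sigma>0$. Let $\mathcal E$ be the intersection of these events.

Now $G_0(t,\sigma)$ exceeds $b/2$ for small $\sigma$ and tends to 0 as $\sigma\to\infty$. At any root of $G_0=b/2$, the clean average of $\rho_0$ lies in $[c,1/(1+2c)]$. So $x$ lies in a fixed compact subset of $(0,\infty)$. This gives item 2 and the uniqueness of the root, and item 1 follows by the implicit function theorem.

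Since $\hat\sigma\le\hat s(0)$, item 1 gives the claims about $\hat\sigma$ and $\tilde\theta$. Finally, $G_1(\tilde\theta,\hat\sigma)\le G_0(\tilde\theta,\hat\sigma)=b/2$. Every $t$ with $G_1(t,\hat\sigma)\le b/2$ has $\mu_1(x)\le1/(1+2c)+o(1)$, which bounds $\hat\theta$. ∎

**Lemma 3.** *For fixed vectors $v_1,\dots,v_b$ of bounded dimension, w.o.p.*
$$\Big\|\sum\xi_iv_i\Big\|\lesssim s^{-1/2}\Big(\sum\|v_i\|^2\Big)^{1/2}.$$
*In particular, $\max_i|\xi_i|\lesssim s^{-1/2}$ w.o.p.*

*Proof.* The sum is $b/n$ times a sum of $n$ independent centered draws from the $v_i$. Apply Bernstein's inequality to each coordinate. ∎

### B. The valid cases

**Lemma 4.** *Let $\chi_i=\chi(a_i,e_i,g_i)$ be odd in $g_i$, with covariance $\tau^2I$ and $E\|\chi_i\|^4=o(n\tau^4)$. Suppose that w.o.p. the estimate in a bag and each of its replicates $\hat\theta^*$ satisfy*
$$\hat\theta=\frac1b\sum\chi_i+o\Big(\frac\tau{\sqrt b}\Big),\qquad\hat\theta^*-\hat\theta=\frac1b\sum\xi_i\hat\chi_i+o\Big(\frac\tau{\sqrt n}\Big).\tag{10}$$
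*Here the $\hat\chi_i$ are functions of the bag, with $\sum\hat\chi_i=0$ and $b^{-1}\sum\hat\chi_i\hat\chi_i^\top=\tau^2(I+o(1))$ w.o.p. Then $I_n$ is valid at scale $\tau$.*

*Proof.* The remainders in the first expansion are symmetric and independent across bags. After truncation at their stated bound, their average has variance $o(\tau^2/n)$. Lyapunov's theorem therefore gives $\sqrt n\,\bar\theta_l/\tau\to\mathcal N(0,1)$.

The main term of the second expansion is the mean of $n$ independent draws from the $\hat\chi_i$, and $\max\|\hat\chi_i\|\le C\tau\sqrt b$. Its Berry–Esseen error is thus $O(s^{-1/2})$. Since $r\ge L^2$, the Dvoretzky–Kiefer–Wolfowitz inequality shows that the two empirical quantiles equal
$$\hat\theta_l\pm\{\Phi^{-1}(1-\delta/2)+o(1)\}\tau/\sqrt n$$
in all bags simultaneously, w.o.p. Averaging proves the claim. ∎

**Proof of Theorem IV.1.** Put $\pi_i=a_i^2/Ea_1^2$ and
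$$\chi_i=\pi_ig_ie_i,\qquad\hat\chi_i=\pi_ig_i(e_i-g_i^\top\hat\theta),$$
where $\hat\theta$ is now the LS estimate. Both $\pi_i$ and $\pi_i^2/\tau^2$ have mean one and are at most $1/\varepsilon$. Hence $E\|\chi_i\|^4\le C\tau^4/\varepsilon=o(n\tau^4)$.

By truncation and Bernstein's inequality, the bag average of a fixed polynomial in $\omega_i$, with either of these weights, is within $L^C(\varepsilon b)^{-1/2}$ of its mean w.o.p. Likewise $\|b^{-1}\sum\chi_i\|\lesssim\tau/\sqrt b$.

Thus $b^{-1}\sum\pi_ig_ig_i^\top=I+O(b^{-c})$. This gives the first expansion in (10), the bound $\|\hat\theta\|\lesssim(\varepsilon b)^{-1/2}$, and the required covariance of the $\hat\chi_i$. The second expansion follows from Lemma 3 and the identity
$$\hat\theta^*-\hat\theta=\Big(\sum(1+\xi_i)\pi_ig_ig_i^\top\Big)^{-1}\sum\xi_i\hat\chi_i.\qquad∎$$

**Proof of Theorem IV.2.** With $x=(1+\|t\|^2)^{1/2}/\sigma$, put
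$$P_k(t,\sigma)=EG_k(t,\sigma)/b=(1-\varepsilon)\mu_k(x)+\varepsilon\mu_k(\alpha x).$$
Let $\sigma_*$ solve $P_0(0,\sigma_*)=\frac12$. It stays in a compact interval, and we enlarge $\Sigma$ to contain it. For $\|t\|\le R$ and $\sigma\in\Sigma$,
$$P_k(t,\sigma)-P_k(0,\sigma)\ge c\min(\|t\|^2,1),\qquad-\partial_\sigma P_0(0,\sigma)\ge c.\tag{11}$$
All bounds below hold w.o.p. We have $|G_k/b-P_k|\lesssim b^{-1/2}$ by (8), and $G_0(0,\hat\sigma)\ge b/2=G_0(\tilde\theta,\hat\sigma)$. Hence $|P_0(0,\hat\sigma)-\frac12|\lesssim b^{-1/2}$, and (11) gives
$$|\hat\sigma-\sigma_*|\lesssim b^{-1/2},\qquad\|\tilde\theta\|+\|\hat\theta\|\lesssim b^{-1/4}.\tag{12}$$

With $\phi$ the normal density, the means of the sums in (8) are computed from
$$E[h(u)z^{\otimes k}\mid a]=a^{k-1}\sigma\int h(u)\,E[\phi(g^\top t+\sigma u/a)g^{\otimes k}]\,du.\tag{13}$$
This expression and its first derivatives in $(t,\sigma)$ are $O(a^{k-1})$. For $h=\psi'$, integration by parts improves the bound to $O(a^{k-2})$.

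Put $u^\circ=ae/\sigma_*$ and $V=1+\varepsilon\alpha$. Gaussian integration by parts and (13) give
$$\lambda_1=E[a^2\psi'(u^\circ)]=\sigma_*^2E[u^\circ\psi(u^\circ)]\asymp1,\qquad\lambda_2=E[a^2\psi(u^\circ)^2]\asymp E[a^2w(u^\circ)]\asymp V.$$

Since $\kappa\le1$, condition (3) gives $\alpha\le b^{1/2-c}$. Also $\alpha^2\sqrt N=b\sqrt\kappa$. Put $\vartheta=\sqrt\kappa+b^{-c}$. For large $C_0$, each of the finitely many products $L^C\vartheta$ below tends to zero. By (8) and (13), uniformly over $(t,\sigma)$ in the neighborhood (12),
$$\|H/b-\lambda_1I\|\lesssim\vartheta,\qquad\Big\|\frac1b\sum\psi(u_i)^2z_iz_i^\top-\lambda_2I\Big\|\lesssim V\vartheta,$$
$$cbVI\preceq A\preceq CbVI,\qquad\|d\|\lesssim b^{3/4}+\sqrt{bV}.$$
At $t=0$, the score $\sum\psi(u_i)z_i$ and its $\sigma$-derivative have mean zero. They are therefore $\lesssim\sqrt{bV}$.

Expanding the score equation gives the first part of (10), with
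$$\chi_i=\sigma_*\psi(u_i^\circ)z_i/\lambda_1,\qquad\tau^2=\sigma_*^2\lambda_2/\lambda_1^2\asymp V,$$
and with remainder $\lesssim\vartheta\tau/\sqrt b$. Moreover $E\|\chi_i\|^4\le CEa^3\le C(1+\kappa b)=o(n)$.

The matrix $A$ has bounded condition number, so Lemma 3 gives $\|A(A^*)^{-1}-I\|\lesssim s^{-1/2}$. The term of (4) containing $d$ is $\lesssim\|d\|/(b\sqrt n)$, and is therefore $o(\tau/\sqrt n)$. The second part of (10) follows with $\hat\chi_i=\sigma_*\psi(u_i)z_i/\lambda_1$. Apply Lemma 4. ∎

### C. Loss of coverage

In this subsection $\kappa\ge1$, so $\alpha\ge b^{1/3}$. Let
$$B=\sum_{i\in O}w(u_i)z_iz_i^\top .$$
On $\mathcal E$, Lemma 2, (6) and the Cauchy–Schwarz inequality give
$$B\preceq A\preceq CbI+B,\qquad dd^\top\preceq CbA.\tag{14}$$

The first lemma shows that the fit gives weight to outliers in every direction, however large $\alpha$ is.

**Lemma 5.** *W.o.p., $B\succeq\Lambda I$, where $\Lambda=L^{-C}(\varepsilon b)^2/(1+N)$.*

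*Proof.* For $\|t\|\le R$, $\sigma\in\Sigma$ and a unit vector $v$, formula (13) shows that an outlier has $E[w(u)(z^\top v)^2]\ge c\alpha$. If $N\ge L^{C_1}$ with $C_1$ large, (8) therefore gives $v^\top Bv\ge c\alpha^2N=c(\varepsilon b)^2/N$.

Now let $N<L^{C_1}$, and put $x_0=L^{C_2}/(\varepsilon b)$. The event
$$g^\top v\ge1,\qquad0\le e-g^\top t\le x_0$$
has probability of order $x_0$, uniformly in $\|t\|\le R$ and $\|v\|=1$. For large $C_2$, Lemma 1 shows that w.o.p. every such event is realized by some outlier.

Fix $v$, take $t=\hat\theta$, and call this outlier $j$. Its residual vanishes at $\hat\theta+xv$ for some $x\in[0,x_0]$. Put $Y=\sum_{i\in O}w(u_i)|z_i^\top v|$.

On moving to $\hat\theta+xv$, the loss of the other outliers increases by at most $Cx_0Y$, by (7). At $\hat\theta$, the derivative of the clean loss along $v$ is minus that of the outliers' loss, so its absolute value is at most $CY$. The second derivative of the clean loss is everywhere at most $Cb$. Global minimality gives
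$$0\le-\rho_1(u_j)+Cx_0Y+Cbx_0^2 ,$$
and $bx_0^2\to0$ by (3).

If $\rho_1(u_j)\le\frac12$, then $w(u_j)\ge c$, and $v^\top Bv\ge c\alpha^2\ge cL^{-2C_1}(\varepsilon b)^2$. Otherwise $Y\ge c/x_0$. By (9) and the Cauchy–Schwarz inequality, $Y^2\lesssim v^\top Bv$, which again gives the claim. ∎

Let $\mathcal G$ be the intersection of $\mathcal E$, the event (9) and the event of Lemma 5.

**Lemma 6.** *The matrix $H$ is almost surely positive definite on $\mathcal G$, and $T=\operatorname{tr}(H^{-1}B)$ satisfies*
$$E[T1_{\mathcal G}]\lesssim\sqrt{1+N}.$$

*Proof.* Condition on $O$ and on clean points for which $\mathcal E$ holds. The $\omega_i$, $i\in O$, remain independent standard normal vectors.

*Step 1: a joint minimization.* Regard $G_k$ as a function of $t$ and $\nu=\log\sigma$, and put $\ell=\log\hat s$. For $\|t\|,\|t'\|\le R$ define
$$F(t,t')=G_1(t,\ell(t'))+b\,\ell(t').$$
Since $0\le u\psi(u)\le8/9$, the function $\nu\mapsto G_1(t,\nu)+b\nu$ is increasing. Hence $(\hat\theta,\tilde\theta)$ minimizes $F$.

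*Step 2: two coordinates for each outlier.* For $i\in O$ we use

- the shift $\zeta=\alpha e_i$, with $g_i$ held fixed;
- the dilation $\zeta=\log\|\omega_i\|$, with $\omega_i/\|\omega_i\|$ held fixed.

In both cases $\zeta$ is independent of all that is held fixed. Its density $f$ has $f'/f=-e_i/\alpha$ in the first case and $f'/f=p+1-\|\omega_i\|^2$ in the second. Put
$$\mathcal L_\zeta=\partial_\zeta^2+(f'/f)\partial_\zeta .$$
Then $E\mathcal L_\zeta h=0$ for every $C^2$ function $h$ with bounded first and second derivatives.

On a function of $u_i(t,\sigma)$, the derivative $\partial_\zeta$ acts as $\sigma^{-1}\partial_u$ or as $u\partial_u$, and $\partial_\nu$ acts as $-u\partial_u$. Therefore $\partial_\zeta G_k$, $\partial_\zeta^2G_k$ and $\partial_\zeta\partial_\nu G_k$ are $O(1)$, and they vanish unless $|u_i(t,\sigma)|<c_k$. The derivatives $\partial_\nu G_k$ and $\partial_\nu^2G_k$ are $O(b)$.

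Implicit differentiation and item 2 of Lemma 2 give, at $t'=\tilde\theta$,
$$\partial_\zeta\ell=\frac{\partial_\zeta G_0}{D}=O(b^{-1})\,1\{|\tilde u_i|<c_0\},\qquad\mathcal L_\zeta\ell=\frac{\mathcal L_\zeta G_0}{D}+O(b^{-2}).\tag{15}$$
Consequently, at $(\hat\theta,\tilde\theta)$,
$$\mathcal L_\zeta F=\mathcal L_\zeta G_1+\frac{\partial_\nu G_1+b}{D}\,\mathcal L_\zeta G_0+O(b^{-1}).\tag{16}$$
The derivatives on the right are taken with $(t,\nu)$ fixed. The same calculation at general $(t,t')$ shows that $\partial_\zeta F$ and $\partial_\zeta^2F$ are uniformly bounded.

*Step 3: integration by parts.* Let $M(\zeta)=\min F$. By Step 2, $M$ is Lipschitz and $M-C\zeta^2$ is concave. Thus $M$ has a second-order expansion almost everywhere, and the singular part of the measure $dM'$ is nonpositive. It follows that
$$\int M''f\ge\int f\,dM'=-\int M'f'.\tag{17}$$

For $v\in\mathbb R^p$ and small $x$, we have $M(\zeta+x)\le F(\hat\theta-xv,\tilde\theta;\zeta+x)$, with equality at $x=0$. Also $\nabla_tF=0$ and $\nabla_t^2F=H/\hat\sigma^2\succeq0$ at the minimizer. Put $\eta_\zeta=\nabla_t\partial_\zeta F$. Comparing expansions gives, almost everywhere,
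$$M'=\partial_\zeta F,\qquad M''\le\partial_\zeta^2F-2v^\top\eta_\zeta+v^\top Hv/\hat\sigma^2 .$$
Optimize over $v$, use (17), and sum over the $2m$ coordinates. This gives
$$E\sum_\zeta\hat\sigma^2\,\eta_\zeta^\top H^{-1}\eta_\zeta\le E\sum_\zeta\mathcal L_\zeta F.\tag{18}$$
Here $\eta^\top H^{-1}\eta$ means $\sup_v(2v^\top\eta-v^\top Hv)$, which is infinite when $\eta$ is outside the range of $H$.

*Step 4: the right side of (18).* The coefficient of $\mathcal L_\zeta G_0$ in (16) is bounded and is the same for all $\zeta$. For fixed $(t,\nu)$, the quantity $\sum_\zeta\mathcal L_\zeta G_k$ is a sum of $m$ i.i.d. centered terms. Each is bounded by $C(1+\|\omega_i\|)^2\,1\{|u_i(t,\sigma)|\le c_1\}$, and so has second moment $O(1/\alpha)$. Take the supremum over $t$ and $\sigma\in\Sigma$ and apply Lemma 1. The right side of (18) is $\lesssim\sqrt{1+N}$.

*Step 5: the left side of (18).* Since $\sum\psi(u_i)z_i=0$, we have $\nabla_t\partial_\nu G_1=d/\hat\sigma$. Hence $\eta_\zeta=\eta_\zeta^0+(\partial_\zeta\ell)\,d/\hat\sigma$, where
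$$\eta_\zeta^0=-\psi'(u_i)z_i/\hat\sigma^2\quad\text{or}\quad\eta_\zeta^0=-\{\psi(u_i)+u_i\psi'(u_i)\}z_i/\hat\sigma$$
for the shift and the dilation respectively.

By (6), $\sum_\zeta\eta_\zeta^0\eta_\zeta^{0\top}\succeq cB$. On $\mathcal G$, (9) and (15) give $\sum_\zeta(\partial_\zeta\ell)^2\lesssim(1+N)/b^2$. With (14) we obtain
$$\sum_\zeta\eta_\zeta\eta_\zeta^\top\succeq cB-L^C(1+N)(I+B/b).$$
Now
$$\frac{1+N}b\le\frac1b+\frac1\alpha,\qquad\frac{1+N}\Lambda\lesssim\Big(\frac1{\varepsilon b}+\frac1\alpha\Big)^2,$$
and both quantities are $O(b^{-c})$. So $\sum_\zeta\eta_\zeta\eta_\zeta^\top\succeq cB/2\succ0$ on $\mathcal G$. Both claims now follow from (18), whose left side has nonnegative terms. ∎

**Proof of Theorem IV.3(a).** Work on $\mathcal G$. By Lemma 3, w.o.p. $A^*\succeq A/2$, so $\|A^{1/2}(A^*)^{-1}A^{1/2}\|\le2$. By (6), $\sum\psi(u_i)^2z_i^\top A^{-1}z_i\le C$. Lemma 3, (14) and $D\ge cb$ then give
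$$\Big\|A^{-1/2}\sum\xi_i\psi(u_i)z_i\Big\|+\frac{\|A^{-1/2}d\|}{D}\Big|\sum\xi_i\rho_0(\tilde u_i)\Big|\lesssim s^{-1/2}.$$
By (4), every replicate therefore satisfies $\|\hat\theta^{R*}-\hat\theta\|\lesssim s^{-1/2}\|H^{-1}A^{1/2}\|$.

Next, $\|H^{-1}\|\le T/\Lambda$ and $H^{-1}BH^{-1}\preceq TH^{-1}$. Together with (14), these give
$$\|H^{-1}A^{1/2}\|\le CT\big(\sqrt b/\Lambda+\Lambda^{-1/2}\big).$$
This bound is linear in $T$. By Lemma 6, its expectation on $\mathcal G$ is
$$\lesssim\frac{\sqrt b\,(1+N)^{3/2}}{(\varepsilon b)^2}+\frac{1+N}{\varepsilon b}\lesssim\frac1{\sqrt{b\kappa}}+\frac1{\varepsilon b}+\frac1\alpha,$$
where we used $\varepsilon b\ge\sqrt b$. The event $\mathcal G$ holds in all bags w.o.p. Markov's inequality, applied to the average over the bags with one extra factor $L$, proves (5). ∎

It remains to show that the sampling error is larger than (5).

**Lemma 7.** *For every $k_0>0$ there is $C_0$ such that, if $\kappa\ge L^{C_0}$ and $\alpha\le\sqrt b\,L^{k_0}$, then*
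$$\Pr(\|\hat\theta\|\le L^{k_0}/\alpha)\to0 .$$

*Proof.* Constants may depend on $k_0$. The hypotheses and (3) give $N\ge b^c$ and $\varepsilon\alpha=\kappa b/\alpha^2\ge\kappa L^{-2k_0}$. Condition on $O$, with $m\asymp\varepsilon b$. Let $\mathcal T=\{t:\|t\|\le L^{k_0}/\alpha\}$ and
$$X(t,\sigma)=N^{-1/2}\sum_{i\in O}\{\rho_1(u_i(t,\sigma))-E\rho_1(u_i(t,\sigma))\}.$$

*Values near the origin.* By (8), w.o.p. $\|\nabla_tX\|\lesssim\alpha$ and $|\partial_\sigma X|\lesssim1$, uniformly. So $\mathcal T$ and $\Sigma$ have fixed nets of size at most $L^C$ such that rounding to them changes $X$ by at most 1. Each $X(t,\sigma)$ has bounded variance and summands of size $O(N^{-1/2})$. Bernstein's inequality and a union bound give, with probability tending to one,
$$\sup_{\mathcal T\times\Sigma}|X|\le C_3\sqrt{\log L}.\tag{19}$$

*A deeper well.* Fix a unit vector $v$. Put $t_j=jv/\alpha$ for $1\le j\le K=\lceil L^{C_4}\rceil$, where $C_4\ge k_0$. Then $\|t_j\|\le1$. Let $c'=2c_1\max\Sigma$. For an outlier, the event
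$$c'\le g^\top v\le c'+1,\qquad|u(t_j,\sigma)|\le c_1/2$$
has probability at least $c/\alpha$. On this event the loss is at most $1-(3/4)^3$ at $t_j$, and equals 1 at every other $t_k$. Also $E(1-\rho_1)=O(1/\alpha)$. It follows that the variances of $X(t_j,\sigma)$ and of $X(t_j,\sigma)-X(t_k,\sigma)$, $j\ne k$, lie in an interval $[c,C]$ that does not depend on $C_4$.

By Sudakov's inequality and Gaussian concentration, a centered Gaussian vector with the same covariance has minimum at most $-c\sqrt{\log K}$, except with probability $K^{-c}$.

We transfer this to $X$ by [16, Prop. 2.1]. That result applies to $m$ i.i.d. centered vectors in $\mathbb R^K$ whose coordinates have variances in $[c,C]$ and are bounded by $B_0\ge1$. It states that the normalized sum and its Gaussian counterpart assign probabilities to any rectangle that differ by at most $C\{B_0^2\log^7(Km)/m\}^{1/6}$. Here $B_0=C\sqrt\alpha$, so the error is $\lesssim N^{-1/6}$.

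Choose $C_4$ large, take a union bound over the net of $\Sigma$, and round. With probability tending to one,
$$\min_jX(t_j,\sigma)\le-C_3\sqrt{\log L}-1\qquad\text{for all }\sigma\in\Sigma.\tag{20}$$

*The rest of the objective.* The function $G_1-\sqrt NX$ is the clean loss plus $m\mu_1(\alpha(1+\|t\|^2)^{1/2}/\sigma)$. W.o.p. the clean loss has gradient $\lesssim\sqrt b$ at $t=0$ and Hessian $O(b)$ everywhere. The other term differs from its value at $t=0$ by at most $Cm\|t\|^2$, since $x\mu_1'(x)$ is bounded. On $\|t\|\le K/\alpha$, the oscillation of $G_1-\sqrt NX$ in $t$ is therefore
$$\lesssim\frac{\sqrt b}\alpha+\frac b{\alpha^2}=\sqrt N\{(\varepsilon\alpha)^{-1/2}+\kappa^{-1/2}\}.$$
Choose $C_0$ last, so that this oscillation is $o(\sqrt N)$. By (19) and (20), for every $\sigma\in\Sigma$ some $t_j$ has a smaller value of $G_1$ than every point of $\mathcal T$. Hence $\hat\theta\notin\mathcal T$. ∎

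**Proof of Theorem IV.3(b).** Take $C_0>2C_*$, and large enough for Lemma 7 with $k_0=C_*+2$. By (3) and (5), with probability tending to one,
$$W\le\Delta+o(n^{-1/2}),\qquad\Delta=L^{C_*}/(\alpha\sqrt s).$$

Let $\theta^\circ$ be the LS coefficient of the $e_i$ on the $g_i$ in the whole sample. Given the $g_i$ and $a_i$, it is Gaussian and independent of its residuals, and $\theta^\circ_l$ has variance at least $1/\sum_ig_{il}^2$. By regression equivariance, $\bar\theta-\theta^\circ$ depends on the $e_i$ only through those residuals. Hence, for all $x>0$,
$$\Pr(|\bar\theta_l|\le x)\le Cx\sqrt n.\tag{21}$$

It therefore suffices to prove that $\Pr(|\bar\theta_l|\le J\Delta)\to0$ for every fixed $J$. If $\alpha>\sqrt b\,L^{k_0}$, then $\Delta=o(n^{-1/2})$ and (21) applies.

Otherwise, use Lemma 7 and the orthogonal invariance of the law of $\hat\theta$. They give $\Pr(|\hat\theta_l|\le x_1)\to0$ for $x_1=L^{C_*+1}/\alpha$. With probability tending to one, at least $s/2$ bags thus have $|\hat\theta_l^{(k)}|>x_1$. Given the absolute values, the signs are independent and fair.

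By Erdős's form of the Littlewood–Offord lemma [17], a sum of $k$ numbers of absolute value at least $x_1$, with independent fair signs, lies in a given interval of length $x_1$ with probability at most $C/\sqrt k$. Cover $[-Js\Delta,Js\Delta]$ by such intervals. This gives
$$\Pr(|\bar\theta_l|\le J\Delta)\le\frac C{\sqrt s}\Big(1+\frac{Js\Delta}{x_1}\Big)+o(1)=\frac C{\sqrt s}+\frac{CJ}L+o(1)\to0.\qquad∎$$

### D. Row normalization

**Proof of Theorem IV.4.** The normalized data have the form (2) with $a_i$ replaced by $\sqrt p/\|g_i\|$, so they do not involve $\varepsilon$ or $\alpha$. The regressor is uniform on the sphere of radius $\sqrt p$. The error $\sqrt p\,e_i/\|g_i\|$ is independent of it and has the $t_p$ law.

Let $P_k$ be the expected losses in this fixed model. They are $C^2$ and depend on $t$ only through $\|t\|$. They increase strictly with $\|t\|$, because $\Pr(|e-x|\le x')$ decreases strictly with $|x|$. Their Hessians at $t=0$ are positive definite, because $E\rho_k''(xe)=x^{-1}E[e\rho_k'(xe)]>0$. Also $\partial_\sigma P_0(0,\sigma)<0$. Thus (11) holds for all $t$ and for $\sigma$ in any compact interval.

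Lemma 1 gives $|G_k/b-P_k|\lesssim b^{-1/2}$ over all $t$ and $\sigma>0$. As before, this yields (12), and then $D\ge cb$. The regressors are bounded, so the remaining sums have Lipschitz means and deviations $\lesssim\sqrt b$.

The matrix bounds and expansions in the proof of Theorem IV.2 now hold with $V=1$ and $\vartheta=b^{-c}$. The constants are $\lambda_1=E\psi'(u^\circ)>0$ and $\lambda_2=E\psi(u^\circ)^2$, where $\sigma_*u^\circ$ has the $t_p$ law. Lemma 4 applies with $\tau^2=\sigma_*^2\lambda_2/\lambda_1^2$. ∎
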